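# Logarithm-Exponential Smoothing for Programs with Conic Complementarity Constraints: M-Stationarity under a Condition Weaker than Cone-Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wan proved that their logarithm-exponential smoothing method has M-stationary accumulation points under the cone-continuity property (CCP), assuming a condition that forces the multipliers of the smoothed constraints to vanish. We remove this condition by building a different, unconstrained subproblem from the same function. It is solved approximately, with a second-order test in an auxiliary variable only. Suppose that the data are continuously differentiable, the parameters are suitably coupled and the constraint residuals tend to zero. We prove that every accumulation point satisfying an *aligned* CCP is M-stationary. This qualification is strictly weaker than CCP and is the weakest possible for the class of sequences considered. The theorem extends from the nonnegative orthant to every symmetric cone if an additional shift parameter tends to zero; without the shift it fails for $2\times2$ matrices. A variant with exponentially many terms gives the same convergence for every closed convex cone.

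## 1. Introduction

This paper concerns the problem

$$
\begin{aligned}
\min\quad & f(x)\\
\text{s.t.}\quad & g(x)\le 0,\quad h(x)=0,\\
& G(x)\in K,\quad H(x)\in K,\quad \langle G(x),H(x)\rangle=0,
\end{aligned}\tag{1}
$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ and $G,H:\mathbb R^n\to V$ are continuously differentiable. Here $K$ is a symmetric cone, that is, the cone of squares of a Euclidean Jordan algebra $V$. For $K=\mathbb R^l_+$, Problem (1) is the usual mathematical program with complementarity constraints (MPCC) [2]. Semidefinite and second-order cone complementarity constraints [3, 4] are also included.

For $K=\mathbb R^l_+$, Chen and Wan [1] replace the last constraint of (1) by

$$
G_i(x)+H_i(x)-\varepsilon\ln\left(e^{G_i(x)/\varepsilon}+e^{H_i(x)/\varepsilon}\right)\le0,\qquad i=1,\dots,l. \tag{2}
$$

Let $x^k$ be KKT points of the resulting problems with $\varepsilon_k\downarrow0$, and let $\gamma^k$ be the multipliers of (2). Their main result [1, Theorem 17] says that an accumulation point satisfying MPCC-CCP is M-stationary, provided $\gamma_i^k=0$ whenever $G_i(x^k),H_i(x^k)>0$. But (2) can be active only where both values are positive, so the proviso means $\gamma^k=0$. It cannot simply be dropped (Example 15).

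Among other smooth approximations, the Scholtes relaxation yields C-stationary points under MPCC-MFCQ [5]. M-stationarity and stronger conclusions have been obtained from second-order conditions together with MPCC-LICQ [6–10]. The recent Lasry–Lions smoothing methods [11, 12] reach M-stationarity under an additional condition on the iterates. For symmetric cones, the smoothing method of Yan and Fukushima [13] yields C-stationarity.

The closest results give M-stationarity under CCP, also called AM-regularity [14–16], and are of two kinds. The first concerns the Kanzow–Schwartz relaxation [17, 14], whose guarantee is lost for general approximate KKT points [18]. The second concerns the augmented Lagrangian methods of Jia, Kanzow, Mehlitz and Wachsmuth [19] and, for semidefinite complementarity, of Hou, Peng and Ding [20]. These keep the nonconvex complementarity set in the subproblem and project onto it. In the semidefinite case that projection is a problem in its own right [21].

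We parametrize the boundary curve of (2) and penalize the distance between $(G(x),H(x))$ and a point of this curve. Under the parameter and residual conditions of Definition 10, the resulting Theorem 11 improves on [1, Theorem 17] in three ways.

1. The condition on the support of the multipliers disappears, and the subproblems are solved inexactly. A second-order test is used, but it needs no second derivatives of the data.
2. CCP is replaced by the strictly weaker aligned CCP, which is necessary and sufficient for our class of sequences. Under this qualification, the conclusions for (2) and for the Kanzow–Schwartz relaxation are false (Example 16).
3. All symmetric cones are covered, without linear independence, strict complementarity or projection onto the complementarity set.

Using curvature to exclude non-M-stationary limits goes back to [6, 7], and separating the data from the complementarity set by slack variables is as in [19, 20]. Our qualification restricts CCP to unbounded multipliers that point along the constraint residual. This idea comes from Benko and Mehlitz [22]; see also [23]. The main new tool is Theorem 9, which turns an approximate second-order point into an exact regular normal at a nearby complementary pair.

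Section 2 gives the definitions and the subproblem. Section 3 contains the convergence theory and the algorithm. Section 4 presents three examples, and Section 5 concludes.

We write $F'(x)^*$ for the adjoint of a derivative and $t_+=\max\{t,0\}$. For a scalar function $\varphi$, the symbol $\varphi[s,t]$ denotes its divided difference, with $\varphi[t,t]=\varphi'(t)$.

## 2. Preliminaries and the Smoothing Approach

Put $F=(g,h,G,H)$ and

$$
\mathcal C=\{(a,b)\in K\times K:\langle a,b\rangle=0\},\qquad D=\mathbb R^m_-\times\{0\}\times\mathcal C .
$$

The constraints of (1) read $F(x)\in D$. The regular normal cone $\widehat N_D(z)$ consists of all $\nu$ with $\langle\nu,z'-z\rangle\le o(\|z'-z\|)$ for $z'\in D$. The limiting normal cone $N_D(z)$ consists of the limits of regular normals at points of $D$ tending to $z$ [24].

**Definition 1.** A feasible point $x^*$ is *M-stationary* if

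$$-\nabla f(x^*)\in\mathcal K(x^*):=F'(x^*)^*N_D(F(x^*)).$$

This agrees with the definitions in [1, 3, 4].

**Definition 2.** Let $x^*$ be feasible, and consider sequences with

$$
x^k\to x^*,\quad D\ni z^k\to F(x^*),\quad \nu^k\in\widehat N_D(z^k),\quad F'(x^k)^*\nu^k\to v. \tag{3}
$$

*CCP* holds at $x^*$ if (3) always implies $v\in\mathcal K(x^*)$. The *aligned CCP* holds if this implication is true for those sequences that also satisfy

$$
\|\nu^k\|\to\infty,\qquad F(x^k)\ne z^k,\qquad \frac{\nu^k}{\|\nu^k\|}-\frac{F(x^k)-z^k}{\|F(x^k)-z^k\|}\to0. \tag{4}
$$

For the orthant, CCP is the MPCC-CCP of [14] on which [1] relies. It clearly implies the aligned CCP, and so do two other conditions.

**Lemma 3.** *Let $K=\mathbb R^l_+$, so that $D$ is the union of $2^l$ polyhedral branches $D_I$. Each of the following implies the aligned CCP at a feasible point $x^*$.*

*(a) MPCC generalized quasinormality [25]: there is no nonzero $\xi\in N_D(F(x^*))$ with $F'(x^*)^*\xi=0$ for which some sequence $x^k\to x^*$ satisfies $\xi_jF_j(x^k)>0$ whenever $\xi_j\neq0$.*

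*(b) A piecewise error bound: for some $L>0$, all $x$ near $x^*$ and every branch containing $F(x^*)$,*
$$\operatorname{dist}(x,F^{-1}(D_I))\le L\operatorname{dist}(F(x),D_I).$$

*Proof.* We show that no sequences satisfy both (3) and (4). Otherwise, along a subsequence, $\xi^k=\nu^k/\|\nu^k\|$ tends to a unit vector $\xi\in N_D(F(x^*))$ with $F'(x^*)^*\xi=0$. Put $d_k=\|F(x^k)-z^k\|$.

If $\xi_j\ne0$, then $\nu^k_j\neq0$ for large $k$, which forces $z^k_j=0$. Hence $F_j(x^k)/d_k\to\xi_j$, contradicting (a).

Under (b), we may assume that all $z^k$ lie in one branch $D_I$. Choose $y^k\in F^{-1}(D_I)$ with $\|y^k-x^k\|\le Ld_k$. Since $\xi^k$ is normal to the convex set $D_I$ at $z^k$,

$$
0\ge\langle\xi^k,F(y^k)-z^k\rangle=\langle\xi^k,F(x^k)-z^k\rangle+\langle F'(x^k)^*\xi^k,y^k-x^k\rangle+o(d_k)=d_k+o(d_k),
$$

a contradiction. □

Let $V$ have rank $r$, product $\circ$, unit $\mathbf 1$ and inner product $\langle a,b\rangle=\operatorname{tr}(a\circ b)$. We use the following standard facts.

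**Lemma 4** (see [26, 27]).

*(a) Every $u\in V$ has a spectral decomposition $u=\sum_{i=1}^ru_ic_i$ in a Jordan frame, and $u\in K$ if and only if all $u_i\ge0$. The cone $K$ is self-dual. The frame gives an orthogonal decomposition $V=\bigoplus_{i\le j}V_{ij}$ with $V_{ii}=\mathbb Rc_i$. Writing $d_{ij}=d_{ji}$ for the components of $d$, we have $(u\circ d)_{ij}=\frac12(u_i+u_j)d_{ij}$. For the orthant, $V_{ij}=\{0\}$ when $i\neq j$.*

*(b) If $\varphi$ is real analytic, then $\varphi(u)=\sum\varphi(u_i)c_i$ is smooth in $u$, and $(\mathrm D\varphi(u)d)_{ij}=\varphi[u_i,u_j]d_{ij}$.*

*(c) For an index set $I$, the space $V_I=\bigoplus_{i\le j,\ i,j\in I}V_{ij}$ is a Euclidean Jordan algebra with cone $K\cap V_I$. The orthogonal projection $d\mapsto d_I$ onto $V_I$ maps $K$ into $K$. If $d\in K$, then $\|d_{ij}\|^2\le2\|d_{ii}\|\|d_{jj}\|$.*

*(d) $\mathcal C=\{(d_+,(-d)_+):d\in V\}$, and $a\circ b=0$ for $(a,b)\in\mathcal C$.*

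*(e) The quadratic representation $P(u)$ multiplies $V_{ij}$ by $u_iu_j$ and maps $K$ into $K$. For invertible $u,y$, we have $(P(u)y)^{-1}=P(u^{-1})y^{-1}$ and $\det(P(u)y)=(\det u)^2\det y$.*

We now define the smoothing. For $\varepsilon>0$ and a shift parameter $\theta\in(0,1]$, put

$$
q(t)=\theta^{-1}\ln(1+\theta e^t),\qquad a(u)=\varepsilon\theta\,q(u),\qquad b(u)=\varepsilon\theta\,q(-u).
$$

The function $q$ is convex and increasing, with $q'(t)=e^t/(1+\theta e^t)$. It satisfies

$$
t_+<q(t)\le e^t,\quad q'(t)\le\min\{e^t,\theta^{-1}\},\quad q'(0)\ge\tfrac12,\quad q'(t)\ge\tfrac12e^t\ \text{ if }\theta e^t\le1. \tag{5}
$$

The first inequality follows from $q(t)\ge\ln(1+e^t)$.

**Lemma 5.** *The map $u\mapsto d=a(u)-b(u)$ is onto $V$, and $\|d\|\to\infty$ as $\|u\|\to\infty$. Moreover,*
$$\|(a(u),b(u))-(d_+,(-d)_+)\|\le\sqrt{2r}\,\varepsilon .$$

*Proof.* The function $t\mapsto q(t)-q(-t)$ is an increasing homeomorphism of $\mathbb R$, which gives the first two claims. Both $a(u)-d_+$ and $b(u)-(-d)_+$ have the eigenvalues $\varepsilon\theta q(-|u_i|)\in(0,\varepsilon]$. □

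Let $\sigma>0$ be a penalty parameter. Let $w=(w_g,w_h,w_G,w_H)$ be a multiplier estimate, which may be zero. Define

$$
z(x,u)=\big(\min\{g(x)+\sigma w_g,0\},\,0,\,a(u),\,b(u)\big),\qquad \nu(x,u)=w+\frac{F(x)-z(x,u)}{\sigma}. \tag{6}
$$

Our subproblem is

$$
\min_{x\in\mathbb R^n,\ u\in V}\ \Psi(x,u):=f(x)+\frac\sigma2\|\nu(x,u)\|^2 . \tag{7}
$$

The function $\Psi$ is continuously differentiable, and $\nabla^2_{uu}\Psi$ exists and is continuous.

*Remark 6.* For the orthant and $\theta=1$ we have $e^{-a_i(u)/\varepsilon}+e^{-b_i(u)/\varepsilon}=1$. Thus $u_i$ parametrizes the curve on which (2) is an equality, and $q$ is the smoothing function of Chen and Mangasarian [28]. The shift is needed only for other cones.

## 3. Convergence Analysis and the Algorithm

We begin with a sufficient condition for regular normality. For symmetric matrices it is contained in [3].

**Lemma 7.** *Let $\bar a=\sum\bar a_ic_i$ and $\bar b=\sum\bar b_ic_i$ with $(\bar a,\bar b)\in\mathcal C$, and put $I_0=\{i:\bar a_i=\bar b_i=0\}$. If*

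$$
\bar a\circ A=\bar b\circ B,\qquad A_{I_0}\in K,\qquad B_{I_0}\in K, \tag{8}
$$

*then $-(A,B)\in\widehat N_{\mathcal C}(\bar a,\bar b)$.*

*Proof.* Let $(\bar a+\alpha,\bar b+\beta)\in\mathcal C$. By Lemma 4(d), $\bar b\circ\alpha+\bar a\circ\beta=-\alpha\circ\beta$.

Suppose that $i,j$ are not both in $I_0$. Put $s=\bar a_i+\bar a_j$ and $t=\bar b_i+\bar b_j$. Then $s+t>0$ and $sA_{ij}=tB_{ij}$. Hence $(A_{ij},B_{ij})=(tZ,sZ)$ with $Z=(A_{ij}+B_{ij})/(s+t)$, and

$$
\langle A_{ij},\alpha_{ij}\rangle+\langle B_{ij},\beta_{ij}\rangle=\langle Z,t\alpha_{ij}+s\beta_{ij}\rangle=O(\|\alpha\|\|\beta\|).
$$

The remaining components contribute $\langle A_{I_0},\alpha_{I_0}\rangle+\langle B_{I_0},\beta_{I_0}\rangle$. This is nonnegative, because $\alpha_{I_0},\beta_{I_0}\in K$ by Lemma 4(c). □

The next lemma treats the limiting case $\theta\to0$, in which $q$ becomes the exponential.

**Lemma 8.** *Let $\Lambda_0(v)=\langle A,\exp v\rangle+\langle B,\exp(-v)\rangle$. If $\|\nabla\Lambda_0(u)\|\le\kappa$ and $\nabla^2\Lambda_0(u)\succeq-\kappa I$, then*
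$$A+\kappa\exp(-u)\in K,\qquad B+\kappa\exp u\in K.$$

*Proof.* Put $X=\exp u$ and fix $y\in V$. For small $s$, let $X(s)=P(X^{1/2})(\mathbf 1+sy)$ and $v(s)=\ln X(s)$. Then $X(s)$ is affine in $s$, and Lemma 4(e) gives

$$
\frac{d^2}{ds^2}X(s)^{-1}\Big|_{s=0}=2P(X^{-1/2})y^2\in K. \tag{9}
$$

We have $v'(0)_{ij}=\ln[X_i,X_j]\sqrt{X_iX_j}\,y_{ij}$. The geometric mean is at most the logarithmic mean, so $\|v'(0)\|\le\|y\|$.

Every affine path through an interior point of $K$ has the above form. Hence the inclusion in (9) also holds for $X(s)+t\mathbf 1$ with $t\geq0$. Differentiating

$$
v(s)=\int_0^\infty\left[(1+t)^{-1}\mathbf 1-(X(s)+t\mathbf 1)^{-1}\right]dt
$$

twice shows that $-v''(0)\in K$. Since $\operatorname{tr}v(s)=\ln\det X+\ln\det(\mathbf 1+sy)$, it follows that

$$\|v''(0)\|\le-\operatorname{tr}v''(0)=\|y\|^2 .$$

Now differentiate $\Lambda_0(v(s))=\langle A,X(s)\rangle+\langle B,X(s)^{-1}\rangle$ twice:

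$$
2\langle B,P(X^{-1/2})y^2\rangle=\nabla^2\Lambda_0(u)[v'(0),v'(0)]+\langle\nabla\Lambda_0(u),v''(0)\rangle\ge-2\kappa\langle\mathbf 1,y^2\rangle .
$$

As $y$ is arbitrary, self-duality gives $P(X^{-1/2})B+\kappa\mathbf 1\in K$. Applying $P(X^{1/2})$ yields $B+\kappa X\in K$. The other inclusion follows on replacing $(A,B,u)$ by $(B,A,-u)$. □

Put $\chi=0$ if $K$ is the orthant and $\chi=1$ otherwise. The next estimate is uniform in $u$, so it applies when the eigenvalues of $u$ diverge at different rates.

**Theorem 9.** *Let $\Lambda(v)=\langle A,q(v)\rangle+\langle B,q(-v)\rangle$ and $M=\|A\|+\|B\|$. Suppose that*

$$
\|\nabla\Lambda(u)\|\le\eta,\qquad\nabla^2\Lambda(u)\succeq-\eta I. \tag{10}
$$

*Let $R\ge e$ satisfy $\chi\theta R^2\le\frac12$, and put $E=M/R+R\eta+\chi\theta R^5M$. Then there are $(\bar a,\bar b)\in\mathcal C$ and $-(\bar A,\bar B)\in\widehat N_{\mathcal C}(\bar a,\bar b)$ with*

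$$
\|(q(u),q(-u))-(\bar a,\bar b)\|\le\Gamma R,\qquad\|(A,B)-(\bar A,\bar B)\|\le\Gamma E,
$$

*where $\Gamma$ depends only on $r$.*

*Proof.* Constants in $O(\cdot)$ depend only on $r$. Write $u=\sum u_ic_i$ and $T=\ln R\ge1$, and put

$$I_+=\{i:u_i>T\},\qquad I_0=\{i:|u_i|\le T\},\qquad I_-=\{i:u_i<-T\}.$$

Define $\bar a=\sum_{I_+}q(u_i)c_i$ and $\bar b=\sum_{I_-}q(-u_i)c_i$. This pair lies in $\mathcal C$. Each discarded eigenvalue is at most $R$, which proves the first estimate.

We obtain (8) by changing the components of $(A,B)$ by $O(E)$. The symmetry $(A,B,u)\mapsto(B,A,-u)$ reduces this to the five cases below. With $\pi_{ij}=q[u_i,u_j]$ and $\rho_{ij}=q[-u_i,-u_j]$, the gradient bound gives

$$
\|\pi_{ij}A_{ij}-\rho_{ij}B_{ij}\|\le\eta. \tag{11}
$$

*Case 1: $i,j\in I_+$.* By (5), $\pi_{ij}\ge\frac12$ and $\rho_{ij}\le1/R$. Hence $\|A_{ij}\|\le2E$, and we replace $A_{ij}$ by $0$.

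*Case 2: $i\in I_+$, $j\in I_-$.* Put $\Delta=u_i-u_j\geq2$. Then $\Delta\pi_{ij}=\bar a_i-q(u_j)$ and $\Delta\rho_{ij}=\bar b_j-q(-u_i)$, where $q(u_j),q(-u_i)\le1/R$. Also $\bar a_i+\bar b_j\ge\Delta$ by (5). Therefore

$$
Z:=\frac{\bar a_iA_{ij}-\bar b_jB_{ij}}{\bar a_i+\bar b_j}\quad\text{satisfies}\quad\|Z\|\le\frac{\Delta\eta+M/R}{\Delta}\le E.
$$

The replacement $(\bar A_{ij},\bar B_{ij})=(A_{ij}-Z,B_{ij}+Z)$ satisfies $\bar a_i\bar A_{ij}=\bar b_j\bar B_{ij}$.

*Case 3: $u_i>2T$, $j\in I_0$.* This component vanishes for the orthant, so assume $\chi=1$. Convexity of $q$, (5) and $\theta R^2\le1$ give

$$
\pi_{ij}\ge q[2T,-T]\ge\frac{R^2-R^{-1}}{6T}\ge\frac12,\qquad
\rho_{ij}\le q[-2T,T]\le\frac{R-R^{-2}}{3T}\le\frac{2\pi_{ij}}R.
$$

By (11), $\|A_{ij}\|\le2E$, and we replace $A_{ij}$ by $0$.

*Case 4: the block $A_{I_0}$.* First let $\chi=0$. With $\omega(t)=1/(1+\theta e^t)$, we have $q''=\omega q'$, $0<\omega<1$ and $\omega(t)+\omega(-t)\ge1$. By (10),

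$$
A_iq'(u_i)\big(\omega(u_i)+\omega(-u_i)\big)=\partial_i^2\Lambda(u)+\omega(-u_i)\,\partial_i\Lambda(u)\ge-2\eta .
$$

Hence $A_i\ge-2\eta/q'(u_i)\ge-4R\eta$ for $i\in I_0$. We replace $A_i$ by its positive part.

Now let $\chi=1$ and $J=\{i:|u_i|\le2T\}$. For $v\in V_J$, the value $\Lambda(u-u_J+v)$ differs by a constant from $\langle A_J,q(v)\rangle+\langle B_J,q(-v)\rangle$, computed in the algebra $V_J$. For $v$ near $\pm u_J$,

$$
q(v)-\exp v=\sum_{j\ge2}\frac{(-\theta)^{j-1}}j\exp(jv). \tag{12}
$$

We have $\exp v=e^{L(v)}\mathbf 1_J$, where $L(v)$ is multiplication by $v$ and $\|L(v)\|=\max|v_i|\le\|v\|$. Thus the first two derivatives of $\exp$ at $v$ have norm at most $\sqrt r\,e^{\max|v_i|}$. The series (12) may therefore be differentiated twice termwise. Its first two derivatives at $\pm u_J$ have norm at most

$$\sqrt r\sum_{j\ge2}j\,\theta^{j-1}R^{2j}\le6\sqrt r\,\theta R^4 .$$

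So Lemma 8 applies in $V_J$ with $\kappa=\eta+6\sqrt r\,\theta R^4M$, and gives

$$
d:=A_J+\kappa\sum_{i\in J}e^{-u_i}c_i\in K. \tag{13}
$$

We replace $A_{I_0}$ by $d_{I_0}\in K$. The change is at most $\sqrt r\,R\kappa=O(E)$.

*Case 5: $T<u_i\le2T$, $j\in I_0$.* Again we may assume $\chi=1$. Here $\pi_{ii}\ge R/2$ and $\rho_{ii}\le1/R$, so $\|A_{ii}\|\le2\eta/R+2M/R^2$ by (11). The element $d$ in (13) thus satisfies

$$\|d_{ii}\|\le3(M+R\kappa)/R^2,\qquad\|d_{jj}\|\le M+R\kappa .$$

By Lemma 4(c), $\|A_{ij}\|=\|d_{ij}\|\le\sqrt6\,(M/R+\kappa)=O(E)$. We replace $A_{ij}$ by $0$.

These cases and their mirror images alter distinct components of $(A,B)$. The resulting pair satisfies (8), and Lemma 7 completes the proof. □

To apply this to (7), fix $(x,u)$, write $\nu(x,u)=(\lambda,\mu,-A,-B)$, and form $\Lambda$ with these fixed $A,B$. Differentiation gives

$$
\begin{gathered}
\nabla_x\Psi=\nabla f(x)+F'(x)^*\nu(x,u),\qquad\nabla_u\Psi=\varepsilon\theta\nabla\Lambda(u),\\
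\nabla^2_{uu}\Psi[d,d]=\varepsilon\theta\nabla^2\Lambda(u)[d,d]+\sigma^{-1}\big(\|a'(u)d\|^2+\|b'(u)d\|^2\big).
\end{gathered}\tag{14}
$$

By (5) and Lemma 4(b), $\|a'(u)\|\le\varepsilon$ and $\|b'(u)\|\le\varepsilon$.

**Definition 10.** Let $\Psi_k$ be the function (7) with parameters $\sigma_k,\varepsilon_k,\theta_k,w^k$. Given $(x^k,u^k)$, let $\nu^k$ be the vector in (6), and put $N_k=1+\|\nu^k\|$. The sequence is *admissible* if the following hold for some tolerances $\delta_k\ge0$.

- (A1) At $(x^k,u^k)$, we have $\nabla_x\Psi_k\to0$, $\|\nabla_u\Psi_k\|\le\delta_k$ and $\nabla^2_{uu}\Psi_k\succeq-\delta_kI$.
- (A2) $N_k\eta_k\to0$ and $\chi N_k\theta_k^{1/6}\to0$, where $\eta_k=\delta_k/(\varepsilon_k\theta_k)+2\varepsilon_k/(\theta_k\sigma_k)$.
- (A3) $\sigma_kN_k\to0$ and $\|w^k\|\le O(1)+o(N_k)$.

For bounded $w^k$, condition (A3) says that $\sigma_k$ and the residual $F(x^k)-z(x^k,u^k)$ tend to zero. Algorithm 12 fixes the parameters in advance so that (A2) follows from (A3). We now state the main result.

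**Theorem 11.** *(a) Let $\{(x^k,u^k)\}$ be admissible, and let $x^*$ be an accumulation point of $\{x^k\}$. Then $x^*$ is feasible for (1). If the aligned CCP holds at $x^*$, then $x^*$ is M-stationary. In particular, this is true under CCP and, for the orthant, under either condition of Lemma 3.*

*(b) If the aligned CCP fails at a feasible point $x^*$, then there are a linear objective and an admissible sequence such that $x^k\to x^*$ and $x^*$ is not M-stationary.*

*Proof.* (a) Pass to a subsequence with $x^k\to x^*$. By (A1) and (14), condition (10) holds at $u^k$ with $\eta=\eta_k$, and $M\le2N_k$. Put

$$s_k=\max\{N_k\eta_k,\ \chi N_k\theta_k^{1/6}\}\to0,\qquad R_k=N_k/\sqrt{s_k}\to\infty .$$

Then

$$N_k/R_k=\sqrt{s_k},\qquad R_k\eta_k\le\sqrt{s_k},\qquad\chi\theta_kR_k^5N_k\le s_k^{7/2},\qquad\chi\theta_kR_k^2\le s_k^5 .$$

So Theorem 9 applies for large $k$, with $E\to0$.

Let $\bar z^k$ be $z(x^k,u^k)$ with its last two components replaced by $\varepsilon_k\theta_k(\bar a,\bar b)$. Let $\bar\nu^k$ be $\nu^k$ with its last two components replaced by $-(\bar A,\bar B)$. The set $\mathcal C$ is a cone, and $\lambda^k=(g(x^k)+\sigma_kw^k_g)_+/\sigma_k$ is normal to $\mathbb R^m_-$ at the first component of $\bar z^k$. Also $\varepsilon_k\theta_kR_k/\sigma_k\le R_k\eta_k\to0$. Consequently,

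$$
\bar z^k\in D,\quad\bar\nu^k\in\widehat N_D(\bar z^k),\quad\bar\nu^k-\nu^k\to0,\quad\frac{F(x^k)-\bar z^k}{\sigma_k}=\nu^k-w^k+o(1). \tag{15}
$$

By (A3), $\bar z^k\to F(x^*)$, so $x^*$ is feasible. By (A1), $F'(x^k)^*\bar\nu^k\to-\nabla f(x^*)$. Thus $(x^k,\bar z^k,\bar\nu^k)$ satisfies (3) with $v=-\nabla f(x^*)$.

If $\{\bar\nu^k\}$ has a convergent subsequence, its limit lies in $N_D(F(x^*))$ and proves M-stationarity. Otherwise $\|\bar\nu^k\|\to\infty$. Then (15) and (A3) give $(F(x^k)-\bar z^k)/\sigma_k=\bar\nu^k+o(\|\bar\nu^k\|)$. Hence (4) holds, and the aligned CCP gives $-\nabla f(x^*)\in\mathcal K(x^*)$.

(b) Take sequences satisfying (3) and (4) with $v\notin\mathcal K(x^*)$. For $f(x)=-\langle v,x\rangle$, the point $x^*$ is not M-stationary. Put $\sigma_k=\|F(x^k)-z^k\|/\|\nu^k\|$. Then

$$
\sigma_k\|\nu^k\|\to0,\qquad(F(x^k)-z^k)/\sigma_k=\nu^k+o(\|\nu^k\|). \tag{16}
$$

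Fix $k$, and put $\theta_k=(k(2+\|\nu^k\|))^{-6\chi}$. Normals can be approximated by proximal normals [24, 6.16 and 6.18]. Thus, arbitrarily near the $\mathcal C$-components of $(z^k,\nu^k)$, there is a pair $(z',\nu')$ such that $z'$ is the unique nearest point of $\mathcal C$ to $y=z'+t\nu'$ for some $t>0$.

By Lemma 5, the function $\|(a(u),b(u))-y\|^2/(2t)$ has a minimizer $u^k$, and $(a(u^k),b(u^k))\to z'$ as $\varepsilon\downarrow0$. Put

$$(A,B)=\big((a(u^k),b(u^k))-y\big)/t,$$

which tends to $-\nu'$. The calculation (14), with $t$ in place of $\sigma$, gives

$$\nabla\Lambda(u^k)=0,\qquad\varepsilon\theta_k\nabla^2\Lambda(u^k)\succeq-(2\varepsilon^2/t)I .$$

Let $\tilde z^k,\tilde\nu^k$ be $z^k,\nu^k$ with their $\mathcal C$-components replaced by $(a(u^k),b(u^k))$ and $-(A,B)$. Define $w^k=\tilde\nu^k-(F(x^k)-\tilde z^k)/\sigma_k$. The inequality components of $z^k$ and $\nu^k$ are complementary, so (6) returns exactly $\tilde z^k$ and $\tilde\nu^k$. The two tests in $u$ in (A1) hold with $\delta_k=2\varepsilon^2/t$, and then $\eta_k\to0$ as $\varepsilon\downarrow0$.

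Choose first $(z',\nu')$ and then $\varepsilon=\varepsilon_k$ so that

$$\|\tilde\nu^k-\nu^k\|+\|\tilde z^k-z^k\|/\sigma_k+(1+\|\tilde\nu^k\|)\eta_k\le1/k .$$

Then (A2) holds, (A3) follows from (16), and $\nabla_x\Psi_k=-v+F'(x^k)^*\tilde\nu^k\to0$. □

The estimates $w^k$ constructed in part (b) may be unbounded. The following algorithm uses bounded ones.

**Algorithm 12.**

*Step 1.* Choose $\sigma_1\in(0,1]$, $\beta\in(0,1)$ and a bounded set $W$ of multiplier estimates, for example $W=\{0\}$. Set $k:=1$.

*Step 2.* Choose $w^k\in W$, and put

$$\theta_k=\sigma_k^{6\chi},\qquad\varepsilon_k=\theta_k\sigma_k^2,\qquad\delta_k=\varepsilon_k\theta_k\sigma_k .$$

Decrease $\Psi_k$ until a point $(x^k,u^k)$ is reached at which

$$
\|\nabla_x\Psi_k\|\le\sigma_k,\qquad\|\nabla_u\Psi_k\|\le\delta_k,\qquad\nabla^2_{uu}\Psi_k\succeq-\delta_kI. \tag{17}
$$

*Step 3.* Set $\sigma_{k+1}:=\beta\sigma_k$ and $k:=k+1$, and go to Step 2.

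**Theorem 13.** *Suppose that $f$ has bounded sublevel sets.*

*(a) From any starting point, Step 2 can be completed by finitely many backtracking line searches.*

*(b) If $\sup_k\Psi_k(x^k,u^k)<\infty$, then $\{x^k\}$ is bounded and all its accumulation points are feasible. Those satisfying the aligned CCP are M-stationary.*

*(c) Let $y^k$ be a fixed feasible point of (1) or, for the orthant, a bounded sequence of feasible points of the Chen–Wan subproblems with parameters $\varepsilon_k$. Choose $v^k$ with $a(v^k)-b(v^k)=G(y^k)-H(y^k)$. The bound in (b) holds if Step 2 starts from a point with value at most $\Psi_k(y^k,v^k)$.*

*Proof.* (a) By Lemma 5, $\Psi_k$ has compact sublevel sets. If a gradient test in (17) fails, then $\|\nabla\Psi_k\|>\delta_k$, and we take the unit steepest descent direction. If only the Hessian test fails, we take a unit direction in $u$ with curvature below $-\delta_k$ and nonpositive slope.

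Both $\nabla\Psi_k$ and $\nabla^2_{uu}\Psi_k$ are uniformly continuous on bounded sets. Hence there is $\bar t\in(0,1]$ such that, throughout the initial sublevel set, every step $t\le\bar t$ decreases $\Psi_k$ by at least $\delta_kt^2/4$. Halving from $t=1$ until this decrease is achieved gains at least $\delta_k\bar t^2/16$. This can happen only finitely often.

(b) Since $f\le\Psi_k$ and $f$ is bounded below, both $x^k$ and $\sigma_k\|\nu^k\|^2$ are bounded. Hence $\sigma_kN_k\to0$. We also have $\eta_k=3\sigma_k$ and $\chi\theta_k^{1/6}\le\sigma_k$. So the sequence is admissible, and Theorem 11(a) applies.

(c) Constraint (2) implies $\min\{G_i,H_i\}\le\varepsilon_k\ln2$. In either case, Lemma 5 therefore gives $(G,H)(y^k)-(a(v^k),b(v^k))=O(\varepsilon_k)$. Thus $\nu(y^k,v^k)$ is bounded, and so is $\Psi_k(y^k,v^k)$. □

We end the section with nonsymmetric cones. Let $K\subset\mathbb R^l$ be any closed convex cone with projection $\Pi$, and require $H(x)$ to lie in the dual cone. By Moreau's decomposition, $\mathcal C$ is then the image of the nonexpansive map $d\mapsto(\Pi d,\Pi d-d)$. Definitions 1 and 2 are unchanged.

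Let $Z_\varepsilon\subset\mathcal C$ be the image of $\{d\in\varepsilon\mathbb Z^l:\|d\|_\infty\le1/\varepsilon\}$. For $y\in\mathbb R^{2l}$, put

$$
\vartheta_\varepsilon(y)=-\varepsilon\ln\sum_{z\in Z_\varepsilon}e^{-\|y-z\|^2/\varepsilon},
$$

$$
\Theta_k(x,y)=f(x)+\frac{\|g(x)_+\|^2+\|h(x)\|^2}{2\sigma_k}+\frac{\|(G,H)(x)-y\|^2+\vartheta_{\varepsilon_k}(y)}{\sigma_k}.
$$

The number of terms is exponential in $l$.

**Theorem 14.** *Let $K$ be a closed convex cone, $\sigma_k\downarrow0$ and $\varepsilon_k=\sigma_k^3$. Suppose that at $(x^k,y^k)$ the values $\Theta_k$ are bounded above, $\nabla\Theta_k\to0$ and $\nabla^2_{yy}\Theta_k\succeq-I$. Then every accumulation point of $\{x^k\}$ is feasible, and it is M-stationary if it satisfies the aligned CCP.*

*Proof.* Pass to a subsequence on which $x^k$ converges, and drop the index $k$. We have $\varepsilon\ln|Z_\varepsilon|=o(\sigma^2)$ and

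$$0\le\operatorname{dist}^2(y,Z_\varepsilon)-\vartheta_\varepsilon(y)\le\varepsilon\ln|Z_\varepsilon|.$$

Put $\nu=\sigma^{-1}\big(g(x)_+,\,h(x),\,2((G,H)(x)-y)\big)$. The bound on $\Theta_k$ shows that $\sigma\nu\to0$, so $y$ is bounded. The gradient test in $x$ gives $\nabla f(x)+F'(x)^*\nu\to0$.

Let $\pi_z$ be the probability weights proportional to $e^{-\|y-z\|^2/\varepsilon}$, with mean $\hat z$ and covariance $S$. Then $\nabla\vartheta_\varepsilon(y)=2(y-\hat z)$ and $\nabla^2\vartheta_\varepsilon(y)=2I-4S/\varepsilon$. The Hessian test gives $\operatorname{tr}S=O(\varepsilon)$. Since $\operatorname{dist}(y,Z_\varepsilon)\le\operatorname{dist}(y,\mathcal C)+O(\varepsilon)$, we also have

$$
\sum_z\pi_z\|y-z\|^2=\vartheta_\varepsilon(y)-\varepsilon\sum_z\pi_z\ln\pi_z\le\operatorname{dist}^2(y,\mathcal C)+o(\sigma^2).
$$

Hence some $z\in Z_\varepsilon$ satisfies

$$\|z-\hat z\|^2+\big(\|y-z\|^2-\operatorname{dist}^2(y,\mathcal C)\big)=o(\sigma^2),$$

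where both summands are nonnegative.

Let $\zeta$ minimize $\|y-\cdot\|^2+\|z-\cdot\|^2$ over $\mathcal C$. Comparison with $z$ gives $\|\zeta-z\|=o(\sigma)$. Optimality gives

$$\xi:=2(y+z-2\zeta)/\sigma\in\widehat N_{\mathcal C}(\zeta).$$

The gradient test in $y$ says that $(G,H)(x)-y=y-\hat z+o(\sigma)$. So both $\xi$ and $((G,H)(x)-\zeta)/\sigma$ differ by $o(1)$ from the last component of $\nu$.

Take $\bar z=(\min\{g(x),0\},0,\zeta)$, and let $\bar\nu$ be $\nu$ with its last component replaced by $\xi$. Then (15) holds with $w=0$, and the argument following (15) finishes the proof. □

## 4. Examples

The first example shows that the subproblem of [1] has to be changed, even if it is solved to strict local optimality.

**Example 15.** Consider

$$\min\ x_3-x_1-x_2\quad\text{s.t.}\quad\pm(x_1-x_2)-2x_3\le0,\quad0\le x_1\perp x_2\ge0 .$$

The constraint functions are affine, so CCP holds. In the Chen–Wan subproblem, the two linear inequalities and (2) are active at $x^\varepsilon=(\varepsilon\ln2,\varepsilon\ln2,0)$. Their three gradients are linearly independent, and the multipliers are $\frac14,\frac14,2$. Hence $x^\varepsilon$ is a strict local minimizer.

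At the limit $0$, stationarity requires $\lambda\ge0$ and $\lambda_1+\lambda_2=\frac12$. The multipliers of $G=x_1$ and $H=x_2$ are then $-1\pm(\lambda_1-\lambda_2)$. Both are negative, so the limit is not M-stationary.

The second example shows that the weaker qualification separates the methods.

**Example 16.** Consider

$$\min\ \tfrac12(x_3-1)^2\quad\text{s.t.}\quad x_1x_2x_3\le0,\quad0\le x_1\perp x_2\ge0 .$$

The inequality is redundant on both branches, so Lemma 3(b) gives the aligned CCP at $0$. Every vector in $\mathcal K(0)$ has third coordinate zero, so $0$ is not M-stationary. By Theorem 11, no admissible sequence accumulates there.

For small $s>0$, however, $(s,s,0)$ is a local minimizer and a KKT point of both the Chen–Wan and the Kanzow–Schwartz subproblems. Its only nonzero multiplier is $\lambda=s^{-2}$, so the support hypothesis of [1] holds. These points tend to $0$ as $s\downarrow0$. They also give sequences (3) with $v=(0,0,1)$, so CCP fails at $0$.

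The last example shows that the shift is needed for matrices.

**Example 17.** Let $V$ be the symmetric $2\times2$ matrices, and take $\theta=1$ and $w=0$. Minimize $\langle A,X\rangle+\langle B,Y\rangle$ over $(X,Y)\in\mathcal C$. Here $F$ is the identity, so CCP holds.

For fixed $u$, the function $\Psi$ is minimized at $(X,Y)=(a(u)-\sigma A,\,b(u)-\sigma B)$, with value $\varepsilon\Lambda(u)$ plus a constant. A strict local minimizer $\bar u$ of $\Lambda$ thus gives strict local minimizers of (7), with $(X,Y)\to0$ as $\varepsilon,\sigma\to0$. For $\varepsilon=\sigma^2$ and $\delta=0$, they satisfy all of Definition 10 except the condition on $\theta$.

Choose

$$
\bar u=\operatorname{diag}(-L,1-L),\quad S=\begin{pmatrix}1&\gamma\\ \gamma&1\end{pmatrix},\quad\gamma=\sqrt{0.95},\quad B=\mathrm Dq(\bar u)S,\quad A=S-B .
$$

Since $q(-t)=q(t)-t$, we have $\Lambda(u)=\langle S,q(u)\rangle-\langle B,u\rangle$, and so $\nabla\Lambda(\bar u)=0$.

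Apply (12) with $e^{-L}$ in place of $\theta$. It shows that $e^Lq(v-L\mathbf 1)\to\exp v$ as $L\to\infty$, locally uniformly with two derivatives. Hence

$$A\to S\succ0,\qquad\det(e^LB)\to e-0.95(e-1)^2<0 .$$

The second divided differences of $\exp$ at $(0,0,0)$, $(0,0,1)$, $(0,1,1)$ and $(1,1,1)$ are $\frac12$, $e-2$, $1$ and $\frac e2$. For $d$ with diagonal entries $d_1,d_2$ and off-diagonal entry $d_3$, this gives

$$
\tfrac12e^L\nabla^2\Lambda(\bar u)[d,d]\to\tfrac12d_1^2+\tfrac e2d_2^2+(e-1)d_3^2+2\gamma d_3\big((e-2)d_1+d_2\big).
$$

This form is positive definite, because $2\gamma^2\big((e-2)^2+e^{-1}\big)<1.68<e-1$. Fix $L$ so large that $\bar u$ is a strict local minimizer, $A\succ0$ and $B$ is indefinite.

Suppose that $-(A',B')\in\widehat N_{\mathcal C}(a,b)$ with $A'\succ0$. The feasible direction $(-a,0)$ forces $a=0$. The feasible directions $(0,d)$ with $d\succeq0$ then force $B'\succeq0$. Passing to limits, we find $-(A,B)\notin N_{\mathcal C}(0)$. So the limit $0$ is not M-stationary.

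## 5. Final Remarks

For admissible sequences of the subproblem (7), logarithm-exponential smoothing reaches M-stationary points over every symmetric cone under the aligned CCP. No weaker qualification serves for all objectives and all such sequences. Examples 15 and 16 show that neither the removal of the support hypothesis nor the weaker qualification is available for the original subproblem of [1].

As with other penalty methods, feasibility of the limit rests on vanishing residuals, for which Theorem 13 gives sufficient conditions. We do not claim B-stationarity. The parameters in Algorithm 12 are chosen to allow unbounded multipliers and are not claimed to be optimal. For bounded multipliers, (A2) asks only that $\eta_k\to0$ and $\chi\theta_k\to0$. The method has not been tested numerically.
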